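\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\begin{document}

\newtheorem{prop}{Proposition}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\Rank}{\mbox{\sc Rank}}
\newcommand{\Unrank}{\mbox{\sc Unrank}}
\newcommand{\Leader}{\mbox{\sc Leader}}
\newcommand{\Iso}{\mbox{\sc Iso}}

\title{A Nearly Simple Ordering for Which Breaking Variable-Value
Symmetry Is Not NP-Hard, Unless SAT Has Subexponential Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Walsh showed that every simple ordering on assignments has a symmetry group
for which recognizing the least member of a symmetry class is NP-hard. His
groups permute complete assignments. We show that the result has limits when
symmetries permute variable-value pairs, as they usually do. Assume that, for
some $\varepsilon>0$, SAT on inputs of length $m$ has no circuits of size
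$O(2^{m^\varepsilon})$. For any superpolynomial $t$, we construct an ordering
on assignments to $n$ 0/1 variables which can be ranked and unranked by
non-uniform circuits of size $O(t(n))$, and under which finding least members
is not NP-hard for any family of such groups. With no assumption, a decidable
language reduces non-uniformly to finding least members under every ordering
iff it reduces non-uniformly to string isomorphism. On the other hand, every
ordering has an exponentially large group of variable symmetries for which no
ordering constraint is redundant.
\end{abstract}

\section{Introduction}

A constraint model often has many solutions that differ only by a renaming
(e.g. two nurses with the same skills can exchange their shifts in any
roster). The standard remedy is to fix an ordering on assignments and to keep
only the least member, or {\em leader}, of each symmetry class. For the
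lexicographical ordering, recognizing leaders is NP-hard \cite{bl,cglr}. Walsh
asked whether another ordering could do better \cite{walsh}. He calls an
ordering {\em simple} if we can convert between an assignment and its position
in polynomial time, in both directions. His main theorem is that every simple
ordering has a symmetry group for which recognizing leaders is NP-hard.

The group in his proof is the row and column group, conjugated by the map that
takes the lexicographical ordering to the new one. Such a group permutes
complete assignments. It need not consist of symmetries in the usual sense of
bijections on variable-value pairs \cite{cjjps}. Take, for example, the
symmetry that exchanges the columns of a 2 by 2 matrix. Its conjugate for the
Gray code ordering acts as follows:
$$0000 \mapsto 0000, \qquad 0001 \mapsto 0011.$$
No bijection on variable-value pairs does this, since it would preserve the
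number of pairs that two assignments share. Narodytska and Walsh note that the
theorem relies on the wider definition \cite{nw}. They give separate proofs of
hardness for row and column symmetry under the Gray code and Snake-Lex
orderings.

More is known if we may choose representatives after seeing the group. For
abelian and some other groups, reordering the variables makes the lex-leader
easy to find \cite{bl,lr}. Every group of variable symmetries has a
quasipolynomial canonical form \cite{babai19}. Anders, Brenner and Rattan use
this to build symmetry breaking circuits. They also show that any efficient
complete method for row and column symmetry puts graph isomorphism in coNP
\cite{abr}. However, representatives chosen separately for each group need not
be the leaders of one common ordering. In Walsh's theorem the ordering comes
first, so a counterexample must cope with all groups at once.

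Does every ordering have an NP-hard group of variable-value symmetries? We
show that it does not, assuming that SAT has no circuits of size
$O(2^{m^\varepsilon})$ for some $\varepsilon>0$. Our counterexample is on 0/1
variables and is {\em nearly simple}: it converts between assignments and
positions with circuits of any prescribed superpolynomial size, such as
$n^{\log\log n}$. It defeats even adaptive, non-uniform reductions that are
given both conversions as oracles. Walsh's proof uses the ordering only
through these conversions, so with his wider class of symmetries such a
reduction exists for every ordering.

We proceed in three steps. First, we show that a single reduction that works
for all simple orderings can prove hardness for string isomorphism and nothing
more. Second, we show that a random ordering limits in the same way even those
reductions that are tailored to it. Third, we replace the random ordering by a
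card shuffle with a short key. We do not settle the case of a strictly simple
ordering and a reduction that may read its program, although we give a partial
result for polynomial size circuits. Nor do we claim that leaders are easy to
find under our ordering. Indeed, the appendix proves that, under every
ordering, some group of variable symmetries needs exponentially many ordering
constraints.

\section{Background}

All variables are 0/1. We view a complete assignment to $n$ variables as a set
of $n$ variable-value pairs. A {\em symmetry} of a problem is a bijection on
the $2n$ pairs that preserves the set of solutions. By a {\em class} we mean a
set of complete assignments of the form
$O=\{\sigma(A) \mid \sigma\in\Sigma\}$, where $\Sigma$ is a group of
bijections on pairs. Every symmetry class of solutions has this form. A class
is presented by $A$ and generators of $\Sigma$. We can check a presentation in
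polynomial time, by verifying that no two-element subset of $A$ has a set
$\{X=0,X=1\}$ in its orbit.

An {\em ordering} is a sequence of bijections
$\pi_n:\{0,1\}^n\to\{1,\ldots,2^n\}$. We call $\pi_n(A)$ the {\em position} of
$A$, and write $A\preceq B$ iff $\pi_n(A)\leq\pi_n(B)$. An ordering defines
three functions. \Rank\ maps an assignment to its position. \Unrank\ maps a
position, encoded in $n$ bits, to its assignment. \Leader\ maps a class to its
least member. Ill-formed queries get a fixed answer. An ordering is simple iff
\Rank\ and \Unrank\ take polynomial time.

An {\em oracle circuit} is a Boolean circuit that also has gates for these
three functions. Its {\em size} is the number of bits in its description.
There are thus fewer than $2^{s+1}$ oracle circuits of size at most $s$. Each
asks at most $s$ queries, and each query concerns at most $s$ variables. Any
polynomial time reduction to finding or recognizing leaders gives oracle
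circuits of polynomial size, even if it is adaptive, takes advice, or is
randomized with bounded error. This includes reductions to any fixed family of
groups, since we can build at most $\log_2((2n)!)$ generators for each $n$
into the circuit.

{\em String isomorphism}, or \Iso, asks whether two given subsets of a finite
set lie in the same orbit of a permutation group given by generators. An
{\em \Iso-circuit} is a Boolean circuit with gates for \Iso. It has no access
to any ordering. We write $L_m$ for the restriction of a language $L$ to
inputs of length $m$. The {\em distance} between two distributions is their
total variation distance. We use four known results.

\begin{description}
\item[(R1)] Given generators of a permutation group, we can compute its order
and sample a uniform element in polynomial time. With an \Iso\ oracle, we can
also compute generators of the stabilizer of a subset \cite{luks}. Hence, with
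an \Iso\ oracle, we can test membership in a class, compute its size, and
sample a uniform member.
\item[(R2)] \Iso\ can be decided in time $2^{(\log N)^{O(1)}}$ on inputs of
length $N$ \cite{babai16}.
\item[(R3)] Round $j$ of the (reverse) Thorp shuffle maps
$(y,z)\in\{0,1\}^{n-1}\times\{0,1\}$ to $(z\oplus Z(y,j),y)$. If the
{\em coins} $Z(y,j)$ are independent and fair, the mixing time is $O(n^3)$
\cite{morris}. Hence $O(n^4)$ rounds give a permutation of $\{0,1\}^n$ within
distance $2^{-n}$ of uniform.
\item[(R4)] For each $d$ there is a constant $c_d$ with the following
property. If the uniform input bits of an unbounded fan-in AND/OR circuit of
depth $d$ and size $S$ are replaced by $(\log_2(S/\eta))^{c_d}$-wise
independent fair bits, where $\eta\leq1/4$, then its acceptance probability
changes by at most $\eta$ \cite{braverman}.
\end{description}

\section{Using one reduction for all orderings}

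Walsh uses the same reduction for every ordering. It produces a hard instance
for the lexicographical ordering, applies \Unrank\ to its lexicographical
position, and asks if the result is a leader. We first determine what one
reduction can achieve with variable-value symmetries. The proof builds the
ordering as the queries arrive, in the style of \cite{bgs}.

\begin{prop}\label{lazy}
A language $L$ is in ${\rm P}^{\Iso}$ iff a single deterministic polynomial
time algorithm with oracles \Rank, \Unrank\ and \Leader\ decides $L$ under
every simple ordering.
\end{prop}
\myproof
View two subsets as 0/1 assignments, and the group as a group of variable
symmetries. The subsets lie in the same orbit iff their classes have the same
leader. Hence \Leader\ decides \Iso\ under every ordering.

Conversely, run the given algorithm and keep a table of assignments and their
positions, initially empty. If \Rank\ is asked about an assignment not in the
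table, enter it at the first free position for its number of variables. If
\Unrank\ is asked about a free position, enter any new assignment there. If
\Leader\ is asked about a class $O$, search breadth first along the generators
for a member that is not in the table. This visits at most one more assignment
than the table holds. If there is such a member, enter it at the first free
position. Then use \Iso\ to find the members of $O$ in the table, and return
the earliest.

Any member of $O$ that is still missing must eventually be placed after the
one just entered. All answers are therefore correct for every completion of
the table. Choose a completion that is lexicographical for all but finitely
many $n$. This ordering is simple, so the simulated run halts in polynomial
time with the correct answer.
\myqed

This leaves open that each ordering has a reduction of its own, which is all
that NP-hardness asks for. In fact, the orderings in this proof are just as
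hard as the lexicographical ordering. We need one ordering that defeats every
reduction.

\section{Symmetry under a random ordering}

Throughout this section, we fix a function $f:\{0,1\}^m\to\{0,1\}$ and
integers $s\geq\max(m,2)$ and $\ell$. We fix $\pi_n$ arbitrarily for
$n\leq\ell$, and choose $\pi_n$ uniformly and independently for
$\ell<n\leq s$. All implied constants are absolute.

We record the answer to a query on $n>\ell$ variables as a {\em fact}
$(O,A,p)$. This says that $A$ is the leader of $O$ and has position $p$. For
\Rank\ and \Unrank, we take $O=\{A\}$. The {\em area} of the fact is
$(p-1)|O|/2^n$. The fact implies that the first $p-1$ positions avoid $O$.
Hence
\begin{equation}\label{area}
\Pr[(O,A,p)] \;\leq\; (1-|O|/2^n)^{p-1} \;\leq\; e^{-\rm area}.
\end{equation}
The {\em run} of an oracle circuit on an input is the list of facts that its
queries produce. We identify a run with the event that all these facts hold.
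For a given input and a given circuit of size at most $s$, there are at most
$4^{s^2}$ possible runs, and they partition the probability space.

A reduction may be chosen after the ordering, and so may know something about
it. We first replace this knowledge by a short list of facts. This is a form
of Unruh's presampling \cite{unruh}. The difference here is that one fact can
constrain exponentially many assignments.

\begin{prop}\label{presample}
Suppose that, with probability at least $2^{-s}$, some oracle circuit of size
at most $s$ computes $f$. Then there is an oracle circuit $C$ of size at most
$s$ and a conjunction $H$ of $O(s^2)$ facts such that
$\Pr[H]\geq2^{-O(s^3)}$ and $\Pr[C(u)=f(u)\mid H]\geq0.9$ for every input $u$.
\end{prop}
\myproof
For some fixed $C$, the event $W$ that $C$ computes $f$ has probability at
least $w_0=2^{-2s-1}$. Start with $H$ empty. Suppose that
$w=\Pr[W\mid H]\geq w_0$, and that $\Pr[C(u)=f(u)\mid H]<0.9$ for some $u$.
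Condition on $H$, and consider the runs on $u$ that output $f(u)$. They cover
$W$. Discard those of probability less than $4^{-s^2}w_0/100$. The remaining
runs have total probability less than $0.9$, and cover a part of $W$ of
probability at least $0.99w$. Hence one of them, $R$, has
$\Pr[W\mid H\wedge R]\geq1.1w$. Add $R$ to $H$ and repeat. As probabilities
are at most 1, we stop after $O(s)$ steps. Each step adds at most $s$ facts,
and multiplies $\Pr[H]$ by at least $2^{-O(s^2)}$.
\myqed

We next show how to invent answers that agree with what is already known. Fix
$n$ and let $D=2^n$. A {\em state} consists of some {\em known} assignments
with their positions, and some {\em exclusions} $(O,p)$, each saying that no
member of the class $O$ comes before position $p$. We require that some
$\pi_n$ satisfies the state. Assignments and positions that are not known are
{\em free}. Let $T$ be an integer, larger than a suitable absolute constant,
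with $D\geq T^{15}$. A class is {\em large} if it has more than $T^4$ members,
and {\em small} otherwise. A state is {\em tame} iff two conditions hold:
\begin{enumerate}
\item at most $2T^8$ positions are known, and these include the first $T^8$;
\item there are at most $2T$ exclusions $(O,p)$, and each has $O$ large and
$(p-1)|O|\leq TD$.
\end{enumerate}

\begin{prop}\label{sample}
Let $\pi_n$ be uniform subject to a given tame state. With an \Iso\ oracle,
and in time polynomial in the lengths of the state and the query, we can
sample:
\begin{enumerate}
\item[(a)] the position of a given assignment, within distance $O(T^{-6})$;
\item[(b)] the assignment at a given position, within distance $O(T^{-3})$;
\item[(c)] the fact $(O,A,p)$ for a given large class $O$, replaced by
``fail'' if its area exceeds $T$, within distance $O(T^{-2})$.
\end{enumerate}
\end{prop}
\myproof
For a free assignment $A$, let $\tau(A)$ be the largest $p$ of any exclusion
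$(O,p)$ with $A\in O$, or 1 if there is none. We can compute $\tau(A)$ by
(R1). Tameness gives $\tau(A)\leq1+D/T^3$. The state allows exactly those
bijections from free assignments to free positions that put each $A$ at or
after $\tau(A)$.

Fill the free positions from first to last. An assignment $A$ is
{\em available} at $p$ if it is free, not yet placed, and has $\tau(A)\leq p$.
No assignment with $\tau(A)>p$ has been placed when we reach $p$. The number
available is therefore
$$N(p)=|\{\mbox{free positions }p'\geq p\}|-|\{\mbox{free }A \mid \tau(A)>p\}|,$$
whatever the earlier choices were. Hence choosing a uniform available
assignment at each step generates the required distribution of $\pi_n$.

A free position $p$ exceeds $T^8$. Thus an exclusion $(O,p')$ with $p'>p$ has
$|O|\leq D/T^7$, and at most $2D/T^6$ free assignments have $\tau(A)>p$. Also,
at most $2T^8\leq D/T^6$ positions are known. Therefore
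\begin{equation}\label{avail}
D-p+1-3D/T^6 \;\leq\; N(p) \;\leq\; D.
\end{equation}

(a) If $A$ is known, we look it up. Otherwise, we return a uniform position in
the interval $[\tau(A),D]$, which has length $K\geq D(1-T^{-3})$. To see that
this is accurate, let $p_0$ be the first free position in the interval. Then
$p_0\leq\tau(A)+D/T^6$, and $A$ is certain to be available at $p_0$. If an
allowed bijection puts $A$ at some $p>p_0$, then exchanging $A$ with the
assignment at $p_0$ gives another allowed bijection, since that assignment
only moves later. For each $p$ this map is injective. Hence, for every $p$,
\begin{equation}\label{flat}
\Pr[\pi_n(A)=p] \;\leq\; \Pr[\pi_n(A)=p_0] \;=\; \frac{1}{N(p_0)}
\;\leq\; \frac{1}{K-4D/T^6}.
\end{equation}
The right hand side is $(1+O(T^{-6}))/K$, and $\pi_n(A)$ always lies in the
interval. The distance from uniform is thus $O(T^{-6})$.

(b) If $p$ is known, we look it up. Otherwise, we return a uniform assignment.
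By (\ref{flat}), no assignment is at $p$ with probability more than
$(1+O(T^{-3}))/D$. The distance is thus $O(T^{-3})$.

(c) Let $q=1+\lfloor TD/|O|\rfloor\leq1+D/T^3$. The area is at most $T$ iff
the leader is in one of the first $q$ positions. We find the known members of
$O$ by (R1). It is then enough to sample the earliest free member of $O$ in
these $q$ positions, with its position, or to report that there is none.

Independently at each $p\leq q$, with probability $|O|/D$, we {\em propose} a
uniform member $A$ of $O$. The pair $(A,p)$ is {\em valid} if $A$ and $p$ are
free and $\tau(A)\leq p$. We return the first valid proposal, if there is one.
Compare this with the true process that fills the free positions. As long as
no free member of $O$ has been placed, the members of $O$ available at a free
position $p$ are exactly those for which $(A,p)$ is valid. Each is chosen with
probability $1/N(p)$, and proposed with probability $1/D$. By (\ref{avail}),
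$N(p)=D(1-O(T^{-3}))$ for free $p\leq q$. Coupling the two processes one
position at a time, they disagree with probability at most
$$\sum_{{\rm free}\ p\leq q}|O|\left(\frac1{N(p)}-\frac1D\right)
\;\leq\; \frac{q|O|}{D}\cdot O(T^{-3}) \;=\; O(T^{-2}),$$
since $q|O|/D\leq T+1$.

We need not visit all $q$ positions. The gaps between proposals are geometric
with parameter $|O|/D$, which we know by (R1). We sample each gap by binary
search on its distribution function. The expected number of proposals is at
most $T+1$, so stopping after $T^3$ of them adds error $O(T^{-2})$.

Finally, in all three parts, each uniform or geometric draw can be made within
distance $2^{-T}$ in polynomial time using fair coins. This does not affect
the bounds.
\myqed

Note that we never compute the size of an intersection or union of classes. We
only test sampled assignments for membership. We can now remove the ordering
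from the circuit altogether.

\begin{prop}\label{random}
There is a constant $b$ such that the following holds whenever
$2^\ell\geq s^b$. If, with probability at least $2^{-s}$, some oracle circuit
of size at most $s$ computes $f$, then $f$ has an \Iso-circuit of size at most
$2^{b\ell}$.
\end{prop}
\myproof
Take $C$ and $H$ from Proposition~\ref{presample}. Let $T=\kappa s^3$ for a
large integer constant $\kappa$. Then $H$ has at most $T$ facts, and
$\Pr[H]\geq100\cdot4^{s^2}e^{-T}$. Take $b$ large enough that
$s^b\geq T^{15}$. By (\ref{area}), every fact in $H$ has area at most $T$.
Also by (\ref{area}), for each input $u$, the probability given $H$ that the
run on $u$ has a fact of area greater than $T$ is at most
$4^{s^2}e^{-T}/\Pr[H]\leq0.01$.

Consider the following experiment. Draw the ordering conditioned on $H$. For
each $\ell<n\leq s$, reveal the assignments in the first $T^8$ positions.
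Reveal also the position of every member of every small class in $H$. Each
fact in $H$ about a large class contributes one known assignment and one
exclusion. This gives an {\em initial state} for each $n$. Now evaluate $C$ on
$u$, and add each new fact to the state for its $n$. Answer a \Leader\ query
on a small class by listing the class and asking \Rank\ about each member.
Give up if a query on a large class produces a fact of area greater than $T$.

The experiment outputs $f(u)$ with probability at least $0.89$. Until it gives
up, each state has at most $T^8+2T^5$ known positions and at most $2T$
exclusions, and is tame. The states describe exactly what has been revealed.
Hence, at each point, the $\pi_n$ are independent and uniform subject to their
states.

Given the initial states, we can therefore imitate the experiment with
Proposition~\ref{sample}. There are at most $T^5$ uses of part (a), and at
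most $T$ uses of parts (b) and (c). The total distance is $O(1/T)$, which is
less than $0.09$ for large $\kappa$. For $n\leq\ell$, we store $\pi_n$ as a
table, and find a leader by testing the assignments for membership in order.
This gives a randomized \Iso-circuit of size $(2^\ell s)^{O(1)}$ that outputs
$f(u)$ with probability at least $0.8$, for every $u$.

Its randomness consists of the initial states and some fair coins, and neither
depends on $u$. The majority of $O(m)$ independent copies errs with
probability less than $2^{-m}$ on each input. Some choice of the randomness is
thus correct on all inputs, and we build it into the circuit. As
$s\leq2^\ell$, the size is at most $2^{b\ell}$ for large $b$.
\myqed

\section{Breaking symmetry need not be NP-hard}

A random ordering is far from simple. We now give it a short description. Let
$k(n)$ be any positive integer function. For each $n$, take the $O(n^4)$
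rounds of the shuffle in (R3). Encode the pairs $(y,j)$ as distinct elements
of a field with $2^{O(n)}$ elements and characteristic 2. The {\em key} for
$n$ is a uniform polynomial of degree less than $k(n)$ over this field, chosen
independently for each $n$. We let $Z(y,j)$ be the last bit of its value at
$(y,j)$. These coins are fair and $k(n)$-wise independent. The position of an
assignment is one more than the binary number to which the shuffle sends it.
Each round is undone with the same coin, so both \Rank\ and \Unrank\ have
circuits of size $k(n)\,n^{O(1)}$. We call this a {\em $k$-shuffled ordering}.

Morris, Rogaway and Stegers use the Thorp shuffle in this way as a cipher
\cite{mrs}. Indyk showed that limited independence suffices to make the
minimum of one set nearly uniform \cite{indyk}. We need to preserve much more,
and follow Nisan and Wigderson \cite{nisan} in viewing a statement about an
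oracle as a large circuit of constant depth.

\begin{prop}\label{shuffle}
There is a constant $a$ such that, for every $k$, a $k$-shuffled ordering has
the following property with probability 1. Let $L$ be any decidable language,
let $m$ be sufficiently large, and let $s\geq m$ and $\ell$ be integers with
\begin{equation}\label{cond}
2^\ell\geq s^a \quad\mbox{and}\quad k(n)\geq s^a \mbox{ for all } n>\ell.
\end{equation}
If $L_m$ has an oracle circuit of size at most $s$, then it has an
\Iso-circuit of size at most $2^{a\ell}$.
\end{prop}
\myproof
We take $a\geq\max(b,3)$. Fix $L$. Call a pair $(m,s)$ with $s\geq m\geq2$
{\em dangerous} if some $\ell$ satisfies (\ref{cond}) but $L_m$ has no
\Iso-circuit of size at most $2^{a\ell}$. This does not depend on the keys.
Fix such $m$, $s$ and $\ell$, and fix the keys for $n\leq\ell$. Let $E$ be the
event that some oracle circuit of size at most $s$ computes $L_m$.

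If the $\pi_n$ for $\ell<n\leq s$ were uniform, then $\Pr[E]<2^{-s}$ by
Proposition~\ref{random}. If they were shuffles with fully independent coins,
then $\Pr[E]<2^{-s}+2^{-\ell}$ by (R3).

Now view $E$ as a function of these coins. We can decide whether $\pi_n(A)=p$
by reading one coin in each round, so this statement has a DNF of size
$2^{s^{O(1)}}$. A fact is the conjunction of one such statement and at most
$4^s$ negations of such statements. Finally,
$$E \;=\; \bigvee_{C}\ \bigwedge_{u}\ \bigvee_{R}\ \bigwedge_{F\in R} F,$$
where $C$ ranges over the circuits of size at most $s$, $u$ over the inputs,
and $R$ over the runs of $C$ on $u$ that output $L_m(u)$. This is a circuit of
depth 6 and size $2^{s^{O(1)}}$. By (\ref{cond}), the actual coins for
$\ell<n\leq s$ are jointly $s^a$-wise independent. For a large enough constant
$a$, (R4) shows that they change $\Pr[E]$ by at most $2^{-s}$. Hence
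$\Pr[E]\leq2^{1-s}+s^{-3}$ for a $k$-shuffled ordering.

The sum of these bounds over all $m\leq s$ and all $s$ is finite. By the
Borel--Cantelli lemma, with probability 1, $E$ occurs for only finitely many
dangerous pairs. This proves the property for $L$, and there are only
countably many decidable languages.
\myqed

Our main result follows by making three choices of $k$. A function $t$ is
{\em superpolynomial} if $t(n)/n^c\to\infty$ for every $c$.

\begin{prop}\label{main}
For (a) and (b), assume that SAT has no circuits of size
$O(2^{m^\varepsilon})$, for some $\varepsilon>0$. Part (c) needs no
assumption.
\begin{enumerate}
\item[(a)] For every superpolynomial $t$, there is an ordering whose \Rank\
and \Unrank\ have circuits of size $O(t(n))$, and under which SAT has no
oracle circuits of polynomial size. In particular, under this ordering,
neither finding nor recognizing leaders is NP-hard for any family of groups of
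variable-value symmetries, or when the group is part of the input.
\item[(b)] For every integer $c\geq1$, there is an ordering whose \Rank\ and
\Unrank\ have circuits of polynomial size, and under which SAT has no oracle
circuits of size $O(m^c)$.
\item[(c)] A decidable language has oracle circuits of polynomial size under
every ordering iff it has \Iso-circuits of polynomial size.
\end{enumerate}
\end{prop}
\myproof
In each part, we choose $k$ and fix keys for which
Proposition~\ref{shuffle} holds. By (R2), an \Iso-circuit of size $S$ can be
replaced by an ordinary circuit of size $2^{O((\log S)^\beta)}$ for some
constant $\beta$. Let $\delta=\varepsilon/(2\beta)$. By the assumption, SAT
has no \Iso-circuits of size $2^{O(m^\delta)}$.

(a) Let the circuits for \Rank\ and \Unrank\ have size $O(k(n)n^\gamma)$, and
take $k(n)=\lceil t(n)/n^\gamma\rceil$. This is superpolynomial, and the size
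is $O(t(n))$. Suppose that SAT has oracle circuits of size at most $s=m^c$ for
all large $m$. Then $\ell=\lceil m^\delta\rceil$ satisfies (\ref{cond}) for
all large $m$. Hence SAT has \Iso-circuits of size $2^{O(m^\delta)}$, which is
a contradiction.

(b) Take $k(n)=n^{\lceil a(c+1)/\delta\rceil}$. Then $s=m^{c+1}$ and
$\ell=\lceil m^\delta\rceil$ satisfy (\ref{cond}) for all large $m$, and
oracle circuits of size $O(m^c)$ would give the same contradiction.

(c) \Leader\ decides \Iso\ under every ordering, as in
Proposition~\ref{lazy}. For the converse, take $k(n)=2^n$. Then
$\ell=\lceil a\log_2s\rceil$ satisfies (\ref{cond}), and $2^{a\ell}$ is
polynomial in $s$.
\myqed

The reductions in (a) and (b) may depend on the keys in any way, but they are
too small to contain all of them. What can we say about a reduction that
contains the whole description of the ordering? Here we have a weaker result.
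For a suitable ordering, a many-one reduction would have to leave every
satisfiable formula with only a few witnesses.

\begin{prop}\label{few}
There is an ordering whose \Rank\ and \Unrank\ have circuits of polynomial
size, and which has the following property. If SAT has a polynomial size
many-one reduction to deciding that a given member of a given class is not its
leader, then SAT has verifier circuits of quasipolynomial size that accept
only polynomially many witnesses for each formula.
\end{prop}
\myproof
Let $D=2^n$ and $j=12n^3$. For a class $O$, let
$q(O)=\min(D,\lceil n^3D/|O|\rceil)$. Call $\pi_n$ {\em balanced} if every
class $O$ has between 1 and $j$ members in the first $q(O)$ positions. For
uniform $\pi_n$, a given class has no member there with probability at most
$e^{-n^3}$. Since $q(O)|O|/D\leq2n^3$, it has $j$ or more with probability at
most
$$\binom{|O|}{j}\left(\frac{q(O)}{D}\right)^j \;\leq\;
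\left(\frac{2en^3}{j}\right)^j \;\leq\; 2^{-j}.$$
Each group has $O(n\log n)$ generators, so there are $2^{O(n^2\log^2n)}$
classes. Hence a uniform $\pi_n$ is balanced with probability $1-o(1)$.

Balance is a conjunction over classes $O$, of a disjunction over non-empty
sets of at most $j$ members, of the statement that exactly these members lie
in the first $q(O)$ positions. As a function of the coins of the shuffle, it
therefore has a circuit of constant depth and size $2^{n^{O(1)}}$. By (R3) and
(R4), for some polynomial $k$ and all large $n$, some key gives a balanced
$\pi_n$. Use these keys.

Given $A\in O$, accept an assignment $B$ as a witness iff $B\in O$,
$\pi_n(B)\leq q(O)$ and $\pi_n(B)<\pi_n(A)$. For the finitely many remaining
$n$, omit the second condition. By (R1) and (R2), this test has circuits of
quasipolynomial size. By balance, there is a witness iff $A$ is not the
leader, and there are $O(n^3)$ witnesses. Composing the test with the
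reduction gives the verifier for SAT.
\myqed

Such verifiers would give a non-uniform, quasipolynomial version of the
collapse ${\rm NP}={\rm FewP}$. To our knowledge, this is not known to hold.

\section{Conclusions}

Walsh's theorem owes its generality to symmetries that act on complete
assignments. With symmetries on the variable-value pairs of 0/1 variables, the
hardness of finding leaders that all orderings share is exactly that of string
isomorphism. No single black-box reduction proves more for all simple
orderings. Moreover, unless SAT has subexponential circuits, there is one
non-uniform, nearly simple ordering under which no family of groups is
NP-hard. It remains open whether a strictly simple ordering, with no key, has
this property.

\section*{Appendix: Irredundant ordering constraints}

The leader method posts the constraint $X\preceq\sigma(X)$ for each symmetry
$\sigma$, where $X$ is the vector of variables. Luks and Roy showed that the
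natural lex-leader formula can have exponentially many essential clauses, even
for abelian groups \cite{lr}. Unlike NP-hardness, a lower bound of this kind
extends to every ordering, and with no assumption.

\begin{prop}\label{irredundant}
For all large $n$ and every total ordering $\preceq$ on $\{0,1\}^n$, there is
an abelian group $\Sigma$ of $2^{\lfloor n/17\rfloor}$ variable symmetries
with the following property. For each $\sigma\in\Sigma$ other than the
identity, some assignment violates $X\preceq\sigma(X)$ but satisfies the
constraints for all other members of $\Sigma$.
\end{prop}
\myproof
Form $h=\lfloor n/2\rfloor$ disjoint couples of variables. Let
$g\in\mathbb{F}_2^h$ exchange the variables of couple $i$ iff $g_i=1$. Let
$d=\lfloor h/4\rfloor$. For each set $I$ of $d$ couples, let $Q_I$ be the set
of $2^d$ assignments in which each couple in $I$ takes two different values
and all other variables are 0. Every $g$ maps $Q_I$ onto itself, and acts on
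it through the restriction $g|_I$. Let $B_I$ be the second least member of
$Q_I$. A unique non-zero $v_I\in\mathbb{F}_2^I$ takes $B_I$ to the least
member. Thus $B_I$ violates the constraint for $g$ iff $g|_I=v_I$.

Call $g$ {\em good} if $g|_I=v_I$ for some $I$, and fix one such set $I(g)$.
The vectors that are not good miss a pattern on every set of $d$ coordinates.
By the Sauer--Shelah lemma \cite{sauer}, any family with this property has at
most $\sum_{i<d}\binom hi\leq2^{0.82h}$ members.

Let $r=\lfloor n/17\rfloor$, and let
$\varphi:\mathbb{F}_2^r\to\mathbb{F}_2^h$ be a uniform linear map. For
distinct non-zero $x$ and $y$, the vectors $\varphi(x)$ and $\varphi(y)$ are
uniform and independent. The probability that $\varphi(x)$ is not good for
some $x\neq0$ is thus at most $2^{r-0.18h}$. The probability that, for some
distinct non-zero $x$ and $y$, $\varphi(x)$ is good and $\varphi(y)$ vanishes
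on $I(\varphi(x))$ is at most $2^{2r-d}$. Both bounds tend to 0. Fix a map
$\varphi$ for which neither event occurs, and let $\Sigma$ be its image. The
zero vector is not good, so $|\Sigma|=2^r$.

Take any non-zero $g\in\Sigma$ and let $I=I(g)$. No non-zero member of
$\Sigma$ vanishes on $I$, so restriction to $I$ is injective on $\Sigma$.
Hence $g$ is the only member of $\Sigma$ that restricts to $v_I$, and its
constraint is the only one that $B_I$ violates.
\myqed

\end{document}
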